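\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\V{\mathbb{V}}
\def\N{\mathbb{N}}
\def\sF{{\mathcal F}}
\def\tv{\tilde{v}}
\def\ta{\tilde{a}}
\def\eps{\varepsilon}
\def\cov{\operatorname{cov}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\qedsymbol}{$\diamondsuit$}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bf Multiplicity and non-convergence of equilibria in discrete-time\\ Kyle models with two groups of insiders}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{verse}{\sc Abstract}:
For symmetrically informed insiders, Choi and Larsen (2026) show that the model of Foster and Viswanathan (1996) has a linear equilibrium which converges as trading becomes frequent. We consider two independent groups of insiders, each of which satisfies their symmetry assumption. We construct one positive definite signal covariance matrix, with two large groups, that has at least three linear equilibria for every sufficiently large number of trading times. In one equilibrium, prices quickly reveal almost all of the first group's component of the dividend. In another, they reveal almost none of it. These equilibria stay apart as trading becomes frequent, so some sequences of equilibria have no limit.
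\end{verse}

\section{Introduction}

Foster and Viswanathan (1996) study the market of Kyle (1985) when several insiders hold different pieces of information. Their signals are assumed to have a common variance and a common covariance. Under this assumption, Choi and Larsen (2026) construct a linear equilibrium for every number $N$ of trading times and show that it tends to the equilibrium of Back, Cao, and Willard (2000) as $N\to\infty$. They leave aside information structures that require a two-dimensional Kalman filter, such as the one in Foster and Viswanathan (1994). One may suspect that symmetry is only a convenience, and that the distribution of the signals always determines the frequent-trading limit. Indeed, for $N=1$, Lambert, Ostrovsky, and Panov (2018) prove that the linear equilibrium is unique for essentially arbitrary Gaussian signals.

We show that the distribution of the signals need not determine the limit. We keep risk neutrality, equally spaced trading times, independent noise trades, and one signal per insider. The only change is that the signals' covariance matrix consists of two diagonal blocks of the Foster--Viswanathan form. Theorem \ref{thm_main} gives such a matrix, independent of $N$, for which three linear equilibria exist for all large $N$. For instance, we can arrange that in one equilibrium the market learns 99\% of the first group's component of the dividend during the first 1\% of the trading period, while in another it has learned at most 1\% when trading ends.

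The reason is a self-fulfilling expectation. An insider holds back early on because early orders move the price against her later orders. Her later orders are large only if much of her signal remains hidden. If she expects her group's information to leak, she has little to protect and trades early, and this causes the leak. Holden and Subrahmanyam (1992) and Foster and Viswanathan (1996) show that the correlation of the signals decides whether insiders race or wait. In our example, both kinds of behavior occur for the same correlations.

The example follows from Theorem \ref{thm_general}, which treats two large groups with general parameters. Under three explicit inequalities, each sign change of an explicit scalar function produces an exact equilibrium of the finite game. Like Choi and Larsen (2026), we adjust a terminal variance until an initial condition is met. Because our filter is two-dimensional, we embed this shooting step in a fixed-point problem, for which we prove estimates that are uniform in $N$. We verify the second-order conditions with a discrete version of the transformation of Goh (1966) and the classical Riccati argument from the calculus of variations.

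Multiple equilibria are known in other dynamic trading models. Cespa and Vives (2015) obtain them with risk-averse short-term investors and persistent liquidity trades, and Noh (2026) obtains them with price-responsive traders. Goldstein and Yang (2015) study complementarities between two groups that are informed about different fundamentals in a static competitive market. Armilio, Campi, and \c{C}etin (2026) construct approximate equilibria for a large population of exchangeable insiders with trading costs. We know of no earlier example of multiple linear equilibria in the standard finite-horizon discrete-time Kyle model with risk-neutral insiders and Gaussian signals.

\section{Foster and Viswanathan (1996) with two groups}

A stock is traded at the times $\frac1N,\frac2N,...,1$, and the interest rate is zero. For any sequence, we write $\Delta f_n:=f_n-f_{n-1}$.

\emph{Noise traders:} Their orders $\Delta w_1,...,\Delta w_N$ are independent $\mathcal N(0,\sigma^2)$ variables, where $\sigma^2:=\sigma_w^2/N$ and $\sigma_w>0$ is fixed.

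\emph{Informed traders:} The insiders form two groups $G_1$ and $G_2$ of sizes $M_1,M_2\ge2$. Insider $i$ knows $\ta_i$. The signals are centered, jointly Gaussian, and independent of the noise trades. The two groups' signals are independent of each other. Within $G_j$, all variances equal $\sigma_j^2$ and all covariances equal $\rho_j$, where
\begin{align}\label{blocks}
-\frac{\sigma_j^2}{M_j-1}<\rho_j<\sigma_j^2,\qquad j=1,2.
\end{align}
Thus each group satisfies the assumption of Choi and Larsen (2026), and the covariance matrix is positive definite. The dividend is
$$
\tv:=\tv_1+\tv_2,\qquad \tv_j:=\sum_{i\in G_j}\ta_i.
$$
Insider $i$ submits the orders $\Delta\theta_{i,n}$, and the aggregate order is $\Delta y_n:=\sum_i\Delta\theta_{i,n}+\Delta w_n$ with $y_0:=0$. Her strategy is admissible if each $\Delta\theta_{i,n}$ is a measurable function of $(\ta_i,y_1,...,y_{n-1})$ and is square integrable. She maximizes
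\begin{align}\label{objective}
\E\Big[\sum_{n=1}^N(\tv-p_n)\Delta\theta_{i,n}\,\Big|\,\ta_i\Big].
\end{align}

\emph{Market makers:} They see the aggregate orders and quote the conditional expectation of $\tv$ as the price $p_n$.

\begin{definition}\label{def_eq}
Consider constants $\lambda_n>0$, $\zeta_{j,n}$, and $\beta_{j,n}$, and the rules
\begin{align}\label{rules}
\Delta p_n=\lambda_n\Delta y_n,\qquad \Delta t_{j,n}=\zeta_{j,n}\Delta y_n,\qquad \Delta\theta_{i,n}=\beta_{j,n}(\ta_i-t_{j,n-1}),\quad i\in G_j,
\end{align}
with $p_0=t_{j,0}=0$. Hats denote the processes that result when everybody follows \eqref{rules}, and $\sF_n:=\sigma(\hat y_1,...,\hat y_n)$. The constants form a \emph{linear equilibrium} if:
\begin{itemize}
\item[(i)] $\hat p_n=\E[\tv|\sF_n]$ and $\hat t_{j,n}=\E[\ta_i|\sF_n]$ for all $n$, $j$, and $i\in G_j$.
\item[(ii)] When $p$, $t_1$, $t_2$, and all insiders other than $i$ follow \eqref{rules}, insider $i$'s rule in \eqref{rules} maximizes \eqref{objective} over all admissible strategies.
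\end{itemize}
\end{definition}

We write $\Sigma_n:=\V[\tv|\sF_n]$ for the remaining variance of the dividend. Our main result is the following.

\begin{theorem}\label{thm_main}
For every $\delta\in(0,\frac12)$, there exist group sizes $M_1,M_2$, parameters satisfying \eqref{blocks}, and constants $N_0\in\N$ and $c>0$ such that the model has at least three linear equilibria for every $N\ge N_0$. Two of them, called fast and slow, have the following properties.
\begin{enumerate}
\item In the fast equilibrium, $\V[\tv_1|\sF_{\lfloor\delta N\rfloor}]\le\delta\,\V[\tv_1]$. In the slow equilibrium, $\V[\tv_1|\sF_N]\ge(1-\delta)\V[\tv_1]$.
\item The expected profit of group 1 in the fast equilibrium is at most $\delta$ times its expected profit in the slow equilibrium.
\item For every $t\in[\delta,1-\delta]$,
$$
\inf_{N\ge N_0}\Sigma^{\rm slow}_{\lfloor tN\rfloor}\ \ge\ c+\sup_{N\ge N_0}\Sigma^{\rm fast}_{\lfloor tN\rfloor}.
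$$
In particular, if we select the fast equilibrium for even $N$ and the slow one for odd $N$, then $\Sigma_{\lfloor tN\rfloor}$ converges for no $t\in[\delta,1-\delta]$.
\end{enumerate}
\end{theorem}

Section \ref{sec_nonconv} contains the proof. The groups in the example are large, and we do not estimate how large they must be. The gap $c$ is small, because in both equilibria the price is close to the total dividend $\tv$. We do not claim that the three equilibria are the only ones, and we do not study the continuous-time game.

\section{Large groups}

This section states the existence result behind Theorem \ref{thm_main}. For $i\in G_j$, write $M_j\ta_i=\tv_j+\tilde\xi_i$. The variables $\tilde\xi_i$ are independent of $(\tv_1,\tv_2)$ and sum to zero within each group. We use $\tau_j:=\V[\tv_j]$ and $s_j:=\V[\tilde\xi_i]$ as parameters. Then
$$
\sigma_j^2=\frac{\tau_j+s_j}{M_j^2},\qquad \rho_j=\frac1{M_j^2}\Big(\tau_j-\frac{s_j}{M_j-1}\Big),
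$$
and \eqref{blocks} is equivalent to $\tau_j,s_j>0$. We fix these four numbers and $L_1,L_2\in\N$, and for a large integer $K$ we set
$$
M_j:=KL_j,\qquad \kappa_j:=1/L_j,\qquad \eps:=1/K.
$$

We describe the market makers' uncertainty by
\begin{align}\label{state}
u_n=\frac1{\Sigma_n},\qquad m_n=\frac{\cov(\tv_1,\tv|\sF_n)}{\Sigma_n},\qquad R_n=\V[\tv_1|\tv,\sF_n].
\end{align}
The initial values are
$$
u_0:=\frac1{\tau_1+\tau_2},\qquad m_0:=\frac{\tau_1}{\tau_1+\tau_2},\qquad R_*:=\frac{\tau_1\tau_2}{\tau_1+\tau_2}.
$$
Let $r>0$ be a candidate for the terminal value $R_N$. We define the following functions of $r$, and usually suppress the argument:
\begin{gather*}
b_j:=\kappa_j(r+s_j),\qquad b:=b_1+b_2,\qquad \pi_j:=\frac{b_j}b,\qquad A_j:=\frac{r\kappa_j\pi_j}b,\\
\alpha:=A_1-A_2,\qquad \nu:=\pi_2A_1+\pi_1A_2.
\end{gather*}
For $z\in[-\pi_1,\pi_2]$, we have $\nu-\alpha z=(\pi_2-z)A_1+(\pi_1+z)A_2>0$. We can therefore define
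\begin{align}\label{Gamma}
P(z):=z^2-\alpha z+\nu,\qquad \Phi(z):=r\exp\Big(\int_0^z\frac{x}{P(x)}\,dx\Big),\qquad \Gamma(r):=\Phi(m_0-\pi_1).
\end{align}
In the equilibria that we construct, $m_n$ moves from $m_0$ to approximately $\pi_1$ during a short opening phase. Meanwhile, $R_n$ falls along the curve $R_n\approx\Phi(m_n-\pi_1)$. Thus $\Gamma(r)$ is approximately the initial variance that leads to the terminal variance $r$.

Finally, we define $H:(0,1)\to(0,\infty)$ by $4\int_0^{H(t)}x^2e^{-2x}dx=t$.

\begin{theorem}\label{thm_general}
Let $0<r_-<r_+$ be such that $\Gamma(r_-)-R_*$ and $\Gamma(r_+)-R_*$ are nonzero and have opposite signs. Assume that, for all $r\in[r_-,r_+]$,
\begin{align}\label{conditions}
\pi_1<m_0,\qquad \alpha>0,\qquad \nu>\max_{j=1,2}\Big(\frac{r\kappa_j}b\Big)^2.
\end{align}
\begin{enumerate}
\item For every sufficiently large $K$ and every $N\ge K^4$, there is a linear equilibrium with $r:=R_N\in[r_-,r_+]$. Each insider's optimal orders are almost surely unique.
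\item These equilibria can be chosen such that
$$
\Gamma(r)=R_*+o(1),\qquad \V[\tv_1|\sF_{\lfloor tN\rfloor}]=r+o(1),\qquad K\Sigma_{\lfloor tN\rfloor}=\frac{b}{H(t)}+o(1),
$$
and such that the expected profit of group $j$ is $2\sigma_w\pi_j\sqrt{b/K}\,\big(1+o(1)\big)$. The error terms vanish as $K\to\infty$, uniformly for $N\ge K^4$ and for $t$ in compact subsets of $(0,1)$.
\end{enumerate}
\end{theorem}

We prove part 1 in Section \ref{sec_exist} and part 2 in Section \ref{sec_nonconv}.

\section{Existence proofs}\label{sec_exist}

The assumptions of Theorem \ref{thm_general} hold throughout this section. We first solve a deterministic system and show that a related quadratic form is positive definite. We then turn the solution into an equilibrium.

\subsection{An auxiliary difference system}

Let $e_1:=1$ and $e_2:=-1$. The unknowns are $(u_n,m_n,\omega_n)_{n=1}^N$ and $(R_n)_{n=0}^N$, with $\Delta u_n$, $\omega_n$, and $R_n$ positive. We write $m_{1,n}:=m_n$ and $m_{2,n}:=1-m_n$, and we set
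\begin{align}\label{abbrev}
\begin{split}
g_n&:=\frac{\Delta m_n}{\Delta u_n},\qquad \mu_n:=\omega_n\Delta u_n,\qquad \chi_{j,n}:=1-e_jm_{3-j,n-1}\frac{g_n}{R_{n-1}},\\
\ell_{j,n}&:=\mu_n\Big(\frac{g_n}{R_{n-1}}+e_j\eps\kappa_j\chi_{j,n}\Big),\qquad Z_{j,n}:=\sum_{l>n}m_{j,l}\ell_{j,l},\\
b^*_{j,n}&:=\kappa_j\chi_{j,n}\Big(\frac{m_{j,n-1}^2}{u_{n-1}}+R_{n-1}+s_j\Big)+\kappa_j\chi_{j,n+1}\frac{\mu_{n+1}}{\mu_n}\frac{m_{j,n}m_{j,n+1}}{u_n}.
\end{split}
\end{align}
All sums stop at $N$, and the second term of $b^*_{j,n}$ is omitted for $n=N$. The system is, for $n=1,...,N$ and $j=1,2$,
\begin{gather}
R_0=R_*,\qquad \Delta R_n=-g_n^2\Delta u_n,\label{S1}\\
\omega_n^2u_n^2\Delta u_n\frac{R_n}{R_{n-1}}=\sigma^2,\label{S2}\\
\omega_nm_{j,n}+g_nZ_{j,n}=\eps\sum_{l\ge n}\mu_lb^*_{j,l}.\label{S3}
\end{gather}
Equations \eqref{S1} and \eqref{S2} will describe the Kalman filter, and \eqref{S3} will be the first-order condition of group $j$.

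We solve the system with Brouwer's theorem. Fix $C_1$ such that $\Phi(z)/P(z)$ and $b\nu/P(z)$ belong to $[2/C_1,C_1/2]$ for all $r\in[r_-,r_+]$ and $z\in[-\pi_1,\pi_2]$. Let $P_*>0$ be half the minimum of $P(z)$ over the same set. A further constant $C_2$ is chosen in Lemma \ref{lem_est}. Consider the box of all points $\big(r,(k_n,\gamma_n,h_{1,n},h_{2,n},\vartheta_n)_{n=1}^N\big)$ with
$$
r\in[r_-,r_+],\quad k_n,\gamma_n\in[C_1^{-1},C_1],\quad |h_{j,n}|\le C_2,\quad \frac{u_0^2}{2C_1}\le\vartheta_n\le C_1\Big(u_0+\frac{NC_1}\eps\Big)^2.
$$
To each point of the box we attach sequences in three steps.

\emph{Step 1.} Let $\Pi_{N+1}:=0$. For $n=N,...,1$, let $\Pi_n>\Pi_{n+1}$ be the solution of
\begin{align}\label{Pi}
\eps\vartheta_n\Pi_n(\Pi_n-\Pi_{n+1})=\sigma^2,
\end{align}
and put
$$
x_n:=1-\frac{\Pi_{n+1}}{\Pi_n},\qquad \omega_n:=\eps\gamma_n\Pi_n,\qquad \Delta u_n:=\frac{x_n}{\eps\gamma_n}.
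$$
Then $\mu_n=\Pi_n-\Pi_{n+1}$, $x_N=1$, and $0<x_n<1$ for $n<N$. We write $\langle f\rangle_n:=\Pi_n^{-1}\sum_{l\ge n}\mu_lf_l$, which is a weighted average of $f_n,...,f_N$. Since $\mu_l/\Pi_n\le x_l\le C_1\eps\Delta u_l$ for $l\ge n$, splitting the sum at $u_l=\eps^{-1/2}$ gives
\begin{align}\label{avg}
\langle1/u\rangle_n\le(1+C_1/u_0)\sqrt\eps.
\end{align}

\emph{Step 2.} Put
$$
b_{j,n}:=b_j+\frac{h_{j,n}}{u_n},\qquad F_{j,n}:=\eps\sum_{l\ge n}\mu_lb_{j,l},\qquad F_n:=F_{1,n}+F_{2,n},\qquad \pi_{j,n}:=\frac{F_{j,n}}{F_n},
$$
and $\pi_{j,0}:=\pi_{j,1}$. By \eqref{avg}, we have $F_{j,n}>0$ on the whole box when $K$ is large. Starting from $m_0$, define $m_n$ by
\begin{align}\label{relax}
(1-x_n)\Delta m_n=-k_nz_n\Delta u_n,\qquad z_n:=m_n-\pi_{1,n}.
\end{align}
Then $m_n$ is a convex combination of $m_{n-1}$ and $\pi_{1,n}$, so $m_n\in(0,1)$. Moreover, $z_N=0$. Put $R_n:=r+\sum_{l>n}g_l^2\Delta u_l$. All quantities in \eqref{abbrev} are now defined.

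\emph{Step 3.} Put $P_N:=\nu_N:=\nu$ and, for $1\le n<N$,
\begin{align}\label{An}
\begin{split}
A_{j,n}&:=\frac{\eps}{(1-x_n)F_n}\Big(e_j\sum_{l\ge n}\mu_lb_{j,l}(m_l-\pi_{1,n})+\kappa_j\sum_{l>n}\mu_lR_{l-1}m_{j,l}\chi_{j,l}\Big),\\
P_n&:=\frac{z_n^2}{1-x_n}+m_{2,n}A_{1,n}+m_{1,n}A_{2,n},\qquad \nu_n:=\pi_{2,n}A_{1,n}+\pi_{1,n}A_{2,n}.
\end{split}
\end{align}

Let $[\,\cdot\,]$ denote the projection of a coordinate onto its interval in the box, and let $\varsigma$ be the sign of $\Gamma(r_+)-R_*$. The right-hand sides of
\begin{align}\label{fixed}
\begin{split}
k_n&=\Big[\frac{R_n}{P_n\vee P_*}\Big],\qquad \gamma_n=\Big[\frac{F_n\nu_n}{\eps\Pi_n(P_n\vee P_*)}\Big],\qquad h_{j,n}=\big[u_n(b^*_{j,n}-b_j)\big],\\
\vartheta_n&=\gamma_nu_n^2\Big(\frac{R_n}{R_{n-1}}\vee\frac12\Big),\qquad r=\big[r-\varsigma(R_0-R_*)\big]
\end{split}
\end{align}
define a continuous map from the box into itself. Hence \eqref{fixed} has a solution. We fix one such solution for each large $K$ and each $N\ge K^4$, and we show that none of the truncations in \eqref{fixed} has any effect.

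From now on, $c$ and $C$ denote positive constants that may change from line to line and do not depend on $C_2$, $K$, $N$, $n$, or the chosen solution. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$. They may depend on $C_2$, but they are uniform in $N\ge K^4$, in $n$, and in the solution. For example, \eqref{avg} gives
\begin{align}\label{Fpi}
\frac{F_n}{\eps\Pi_n}=b+O(\sqrt\eps),\qquad \pi_{j,n}=\pi_j+O(\sqrt\eps).
\end{align}
We call round $n$ \emph{early} if $u_{n-1}\le1/(2C_1\eps)$, and \emph{late} otherwise.

\begin{lemma}\label{lem_est}
The constant $C_2$ can be chosen such that the following statements hold for large $K$.
\begin{enumerate}
\item We have $\langle u^2\rangle_1\le C\eps^{-2}$, $\Delta u_n\le C\eps(\Pi_1/\Pi_n)^2$, and $u_n\le Cu_{n-1}$. In early rounds, $\Delta u_n\le C\eps$ and $x_n\le C\eps^2$, so round $N$ is late. For $n<N$,
$$
1-x_n\ge c,\qquad c\le\frac{\Delta u_{n+1}}{\Delta u_n}\le C,\qquad \mu_{n+1}\le C\mu_n.
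$$
\item We have $\Delta\pi_{1,n}=O(\eps\Delta u_n/u_n)$ and $g_N=O(\eps/u_N)$. For $n<N$, we have $g_n=-k_nz_n/(1-x_n)$ and
\begin{align}\label{zbounds}
ce^{-Cu_n}-O(\eps/u_n)\le z_n\le Cu_n^{-2}+O(\eps/u_n).
\end{align}
\item We have $b_{j,n}=b^*_{j,n}$ and
\begin{align}\label{decay}
|z_n|+|g_n|+|R_{n-1}-r|+|\chi_{j,n}-1|\le C/u_n.
\end{align}
In late rounds, $z_n$ and $g_n$ are $O(\eps^2)$. In all rounds, $\Delta m_n$, $\Delta z_n$, and $\Delta R_n$ are $O(\eps)$.
\item We have $P_n=P(z_n)+O(\sqrt\eps)$ and $\nu_n=\nu+O(\sqrt\eps)$ for $n\ge1$, and $R_n=\Phi(z_n)+O(\sqrt\eps)$ for $n\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By \eqref{fixed}, $cu_n^2\le\vartheta_n\le Cu_n^2$. Since $x_l\ge\eps\Delta u_l/C_1$ and $\Delta u_n\le C_1/\eps$,
$$
\frac{\Pi_n}{\Pi_1}=\prod_{l<n}(1-x_l)\le Ce^{-\eps u_n/C_1}.
$$
Hence, for each $a>0$, the rounds with $u_l>a$ have total weight at most $Ce^{-\eps a/C_1}$ in $\langle\cdot\rangle_1$. This gives $\langle u^2\rangle_1\le C\eps^{-2}$. Summing \eqref{Pi} over $n$ gives $N\sigma^2\le C\eps\Pi_1^2\langle u^2\rangle_1\le C\Pi_1^2/\eps$. Because $N\ge\eps^{-4}$,
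$$
\Delta u_n=\frac{\sigma^2}{\eps^2\gamma_n\vartheta_n\Pi_n^2}\le\frac{C}{\eps^3N}\frac{\Pi_1^2}{\Pi_n^2}\le C\eps\frac{\Pi_1^2}{\Pi_n^2}.
$$
In early rounds, $\Pi_n/\Pi_1\ge1-\sum_{l<n}x_l\ge\frac12$, so $\Delta u_n\le C\eps$ and $x_n\le C\eps^2$. In late rounds, $\Delta u_n\le C_1/\eps\le Cu_{n-1}$. Thus $u_n\le Cu_{n-1}$ in all rounds, and $c\le\vartheta_{n+1}/\vartheta_n\le C$.

For $n<N$, \eqref{Pi} gives $\vartheta_nx_n=\vartheta_{n+1}(1-x_n)^2x_{n+1}$. It follows first that $x_n\le C(1-x_n)^2$, so that $1-x_n\ge c$, and then that $c\le x_{n+1}/x_n\le C$. This proves the remaining bounds.

\medskip\noindent
2. The average $B_{j,n}:=\langle b_{j,\cdot}\rangle_n$ satisfies $|B_{j,n}-b_j|\le C_2/u_n$. For $n\ge2$, part 1 gives
$$
\Delta B_{j,n}=x_{n-1}(B_{j,n}-b_{j,n-1})=O(\eps\Delta u_n/u_n).
$$
The bound on $\Delta\pi_{1,n}$ follows. We rewrite \eqref{relax} as
$$
z_n=\eta_n(z_{n-1}-\Delta\pi_{1,n}),\qquad \eta_n:=\frac{1-x_n}{1-x_n+k_n\Delta u_n}\le\frac1{1+\Delta u_n/C_1}.
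$$
Thus $z_n=z_0\eta_1\cdots\eta_n+z_n'$, where $z_0'=0$ and $z_n'=\eta_n(z'_{n-1}-\Delta\pi_{1,n})$. The first condition in \eqref{conditions} and \eqref{Fpi} give $c\le z_0\le1$. For $n<N$, we have $\eta_n\ge e^{-C\Delta u_n}$, and so $z_0\eta_1\cdots\eta_n\ge ce^{-Cu_n}$.

Because $\Delta u_n\le Cu_{n-1}$, there is a constant $\bar u\ge2C_1$, independent of $C_2$, such that
$$
\Big(\frac{u_n+\bar u}{u_{n-1}+\bar u}\Big)^2\le1+\frac{\Delta u_n}{C_1}.
$$
This gives $z_0\eta_1\cdots\eta_n\le Cu_n^{-2}$. Furthermore, since $\bar u\ge2C_1$,
$$
\Big(1+\frac{\Delta u_n}{C_1}\Big)(u_n+\bar u)|z_n'|\le\Big(1+\frac{\Delta u_n}{2C_1}\Big)(u_{n-1}+\bar u)|z'_{n-1}|+O(\eps)\Delta u_n.
$$
By induction, $(u_n+\bar u)|z'_n|=O(\eps)$, which proves \eqref{zbounds}. For $n<N$, the formula for $g_n$ is \eqref{relax}. Finally, $\Delta u_N\ge c/\eps$ gives $g_N=(\Delta\pi_{1,N}-z_{N-1})/\Delta u_N=O(\eps/u_N)$.

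\medskip\noindent
3. Whatever the value of $C_2$, the terms $O(\eps/u_n)$ in part 2 are at most $1/u_n$ in absolute value once $K$ is large. Hence $|z_n|+|g_n|\le C/u_n$ and
$$
0\le R_n-r\le C\sum_{l>n}\frac{\Delta u_l}{u_l^2}\le\frac C{u_n}.
$$
With part 1, this gives \eqref{decay} and $u_n|b^*_{j,n}-b_j|\le C$. This last constant does not depend on $C_2$, and we choose $C_2$ to be larger. Then \eqref{fixed} gives $b_{j,n}=b^*_{j,n}$.

In late rounds, $1/u_n\le C\eps$, so part 2 shows that $z_n$ and $g_n$ are $O(\eps^2)$. Since $\Delta u_n\le C\eps$ in early rounds and $\Delta u_n\le C/\eps$ in late rounds, $\Delta m_n=g_n\Delta u_n$ is always $O(\eps)$. The same then holds for $\Delta z_n=\Delta m_n-\Delta\pi_{1,n}$ and $\Delta R_n=-g_n\Delta m_n$.

\medskip\noindent
4. By \eqref{Fpi} and \eqref{decay}, both $m_l-\pi_{1,n}$ and $R_{l-1}m_{j,l}\chi_{j,l}-r\pi_j$ are $O(1/u_l+\sqrt\eps)$. We insert this into \eqref{An} and use \eqref{avg} and $\sum_{l>n}\mu_l=(1-x_n)\Pi_n$. The result is $A_{j,n}=A_j+O(\sqrt\eps)$. Moreover, $x_nz_n=O(\eps^2)$ in both early and late rounds. The claims about $P_n$ and $\nu_n$ follow, and they show that $P_n>P_*$.

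Let $\Psi(z,R):=z[R/P(z)]$, with the projection onto $[C_1^{-1},C_1]$. This function is Lipschitz for bounded $R$, and $\Phi'(z)=\Psi(z,\Phi(z))$ by the choice of $C_1$. Set $\bar z_n:=m_n-\pi_1=z_n+O(\sqrt\eps)$ and $E_n:=|R_n-\Phi(\bar z_n)|$. If $u_n>1/(2C_1\eps)$, then $R_n=r+O(\eps)$ and $\bar z_n=O(\sqrt\eps)$, so $E_n=O(\sqrt\eps)$. This covers the late rounds and the last early round.

In early rounds, \eqref{fixed} and part 2 give
\begin{align*}
\Delta R_n&=-g_n\Delta m_n=\big(\Psi(\bar z_n,R_n)+O(\sqrt\eps)\big)\Delta m_n,\\
\Phi(\bar z_n)-\Phi(\bar z_{n-1})&=\big(\Psi(\bar z_n,\Phi(\bar z_n))+O(\eps)\big)\Delta m_n.
\end{align*}
Hence $E_{n-1}\le(1+C|\Delta m_n|)E_n+O(\sqrt\eps)|\Delta m_n|$. By part 2, the sum of $|\Delta m_n|$ over the early rounds is at most $C+O(\eps\log K)$. The discrete Gronwall inequality gives $E_n=O(\sqrt\eps)$ for all $n$.
\end{proof}

\begin{lemma}\label{lem_solves}
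For large $K$, the sequences constructed above solve \eqref{S1}--\eqref{S3}. Furthermore, $\Gamma(r)=R_*+O(\sqrt\eps)$ and
\begin{align}\label{limits}
\frac{g_n}{R_n}=-\frac{z_n}{P(z_n)}+O(\sqrt\eps),\qquad \frac{\omega_n}{F_n}=\frac\nu{P(z_n)}+O(\sqrt\eps),\qquad \gamma_n=\frac{b\nu}{P(z_n)}+O(\sqrt\eps).
\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{lem_est}.4, \eqref{Fpi}, and the choice of $C_1$, the truncations of $k_n$ and $\gamma_n$ in \eqref{fixed} have no effect. Therefore,
\begin{align}\label{exact}
\omega_n=\frac{F_n\nu_n}{P_n}\quad\text{for }n\le N,\qquad g_n=-\frac{R_nz_n}{(1-x_n)P_n}\quad\text{for }n<N.
\end{align}
With Lemma \ref{lem_est}, this gives \eqref{limits}. Since $\Delta R_n=O(\eps)$, we have $\vartheta_n=\gamma_nu_n^2R_n/R_{n-1}$, and \eqref{Pi} becomes \eqref{S2}.

Lemma \ref{lem_est}.4 gives $R_0=\Gamma(r)+O(\sqrt\eps)$. Suppose that $R_0\ne R_*$. The last equation in \eqref{fixed} then forces either $r=r_-$ and $\varsigma(R_0-R_*)>0$, or $r=r_+$ and $\varsigma(R_0-R_*)<0$. For large $K$, both cases contradict the signs of $\Gamma(r_\pm)-R_*$. This proves \eqref{S1}.

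By Lemma \ref{lem_est}.3, the right-hand side of \eqref{S3} equals $F_{j,n}$. We prove \eqref{S3} by backward induction. It holds for $n=N$ because $\omega_N=F_N$, $m_{j,N}=\pi_{j,N}$, and $Z_{j,N}=0$. Let $n<N$, and assume that \eqref{S3} holds for all $l>n$. For such $l$, the relation $R_{l-1}=R_l+g_l\Delta m_l$ gives
\begin{align*}
R_{l-1}Z_{j,l-1}-R_lZ_{j,l}&=(g_lZ_{j,l}+\omega_lm_{j,l})\Delta m_l+e_j\eps\kappa_j\mu_lR_{l-1}m_{j,l}\chi_{j,l}\\
&=F_{j,l}\Delta m_l+e_j\eps\kappa_j\mu_lR_{l-1}m_{j,l}\chi_{j,l}.
\end{align*}
We sum over $l>n$ and use $\sum_{l>n}F_{j,l}\Delta m_l=\eps\sum_{l\ge n}\mu_lb_{j,l}(m_l-m_n)$. Comparing with \eqref{An}, we obtain
\begin{align}\label{Zformula}
R_nZ_{j,n}=F_n\big(e_j(1-x_n)A_{j,n}-\pi_{j,n}z_n\big).
\end{align}
The definition of $\nu_n$ gives $\nu_nm_{j,n}-e_jz_nA_{j,n}=\pi_{j,n}(m_{2,n}A_{1,n}+m_{1,n}A_{2,n})$. Therefore, by \eqref{exact} and \eqref{Zformula},
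\[
\omega_nm_{j,n}+g_nZ_{j,n}=\frac{F_n}{P_n}\Big(\nu_nm_{j,n}-e_jz_nA_{j,n}+\frac{\pi_{j,n}z_n^2}{1-x_n}\Big)=F_n\pi_{j,n}=F_{j,n}.\qedhere
\]
\end{proof}

\subsection{The second-order condition}

For $d=(d_1,...,d_N)\in\R^N$, we set $d_0:=U_0:=0$ and
\begin{align}\label{q}
\Delta U_n:=-g_n\Delta d_n,\qquad q_{j,n}(d):=\omega_n\Delta d_n-\ell_{j,n}U_{n-1}-\eps\kappa_j\mu_n\chi_{j,n}\frac{m_{j,n-1}}{u_{n-1}}d_{n-1}.
\end{align}
The quadratic form $Q_j(d):=\sum_{n=1}^Nd_nq_{j,n}(d)$ will be the cost of a deviation by an insider in group $j$.

\begin{lemma}\label{lem_soc}
For large $K$, the forms $Q_1$ and $Q_2$ are positive definite.
\end{lemma}

\begin{proof}
We expand the coefficients of $Q_j$ in terms of the weights
$$
I_n:=-\mu_ng_n,\qquad J_n:=\eps\mu_n,\qquad W_n:=|I_n|+J_n.
$$
We set $\omega_{N+1}:=F_{N+1}:=z_{N+1}:=0$ and $g_{N+1}:=g_N$. Functions of $z$ written without an argument are evaluated at $z_n$.

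\medskip\noindent
{\bf Step 1/4:} The quantities $\omega_n$, $F_n$, and $\eps\Pi_n$ are within constant factors of each other. Lemma \ref{lem_est} gives $|z_n|\le C|g_n|$ and
\begin{align}\label{small1}
J_n(|z_n|+|g_n|)=O(\eps)W_n,\qquad |I_n|=\omega_n|\Delta m_n|=O(\eps)\omega_n,\qquad W_n=O(\omega_n).
\end{align}
In late rounds, it also gives $I_n=O(\eps)J_n$. We claim that
\begin{align}\label{small2}
J_n/u_n=o(W_n),\qquad I_n=|I_n|+o(W_n).
\end{align}
Fix $a>0$. If $u_n>a$, then $J_n/u_n\le W_n/a$. If $u_n\le a$ and $K$ is large, then \eqref{zbounds} bounds $|g_n|$ away from zero, so $J_n=O(\eps)W_n$. Since $a$ is arbitrary, the first claim follows. The second claim follows from the first, because $I_n\ge-O(J_n/u_n)$ by Lemma \ref{lem_est}.2.

\medskip\noindent
{\bf Step 2/4:} We show that $I_{n+1}=I_n+o(W_n)$ for $n<N$ and that, for all $n$,
\begin{align}\label{increments}
\omega_n-\omega_{n+1}=bJ_n+\frac{\alpha-2z_n}PI_n+o(W_n),\qquad F_n\Delta g_{n+1}=\frac\Phi PI_n+o(W_n).
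\end{align}
For $n=N$, \eqref{increments} follows from $\omega_N=\gamma_NJ_N$, \eqref{limits}, and $I_N=o(J_N)$. For $n<N$, we subtract \eqref{S3} at $n+1$ from \eqref{S3} at $n$ to get, for $j=1,2$,
\begin{align}\label{linsys}
m_{j,n}(\omega_n-\omega_{n+1})-\frac{Z_{j,n}}{F_n}\,F_n\Delta g_{n+1}=b_{j,n}J_n-\Big(e_j-m_{j,n+1}\frac{\ell_{j,n+1}}{\mu_{n+1}}\Big)I_{n+1}.
\end{align}
This is a linear system for the two left-hand sides in \eqref{increments}. By \eqref{Zformula}, its coefficients are bounded and its determinant equals $(1-x_n)P_n/R_n\ge c$. Hence its inverse is bounded.

If $n$ is late, then $I_n$ and $I_{n+1}$ are $o(J_n)$, and the right-hand side of \eqref{linsys} equals $m_{j,n}bJ_n+o(J_n)$. The claims follow.

If $n$ is early, then \eqref{linsys} gives $\Delta g_{n+1}=O(\Delta u_n)(\eps+|g_{n+1}|)$. Since $\Delta u_n=O(\eps)$, we get $\Delta g_{n+1}=O(\eps)(\eps+|g_n|)$. By \eqref{Pi}, \eqref{limits}, and Lemma \ref{lem_est},
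$$
\frac{\mu_{n+1}}{\mu_n}=\frac{\vartheta_n}{(1-x_n)\vartheta_{n+1}}=1+o(1).
$$
Hence $I_{n+1}=I_n+o(W_n)$. Let $\bar m_j:=\pi_j+e_jz_n=m_{j,n}+o(1)$. Using \eqref{limits}, \eqref{Zformula}, \eqref{small1}, and \eqref{small2}, we can write \eqref{linsys} as
$$
\bar m_j(\omega_n-\omega_{n+1})-\frac{e_jA_j-\pi_jz_n}\Phi F_n\Delta g_{n+1}=\bar m_jbJ_n-\Big(e_j+\frac{\bar m_jz_n}P\Big)I_n+o(W_n).
$$
The main terms in \eqref{increments} solve these equations, because of the identities
$$
(\pi_j+e_jz)(\alpha-z)-e_jA_j+\pi_jz+e_jP(z)=0,\qquad j=1,2.
$$
This proves \eqref{increments}.

\medskip\noindent
{\bf Step 3/4:} Define $Y_n:=U_{n-1}+g_nd_{n-1}$ for $n=1,...,N+1$. Then $Y_1=0$ and
\begin{align}\label{Y}
Y_{n+1}=Y_n+d_n\Delta g_{n+1}.
\end{align}
Summation by parts gives
$$
2Q_j(d)=\sum_{n=1}^N\Big(\omega_n(\Delta d_n)^2+(\omega_n-\omega_{n+1})d_n^2-2\ell_{j,n}d_nY_n+2f_nd_nd_{n-1}\Big),
$$
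where $f_n:=\ell_{j,n}g_n-\kappa_jJ_n\chi_{j,n}m_{j,n-1}/u_{n-1}$. By \eqref{limits}, \eqref{small1}, and \eqref{small2},
$$
\ell_{j,n}=e_j\kappa_jJ_n-\frac{I_n}\Phi+o(W_n),\qquad f_n=\frac{z_n}PI_n+o(W_n),\qquad \frac{f_n^2}{\omega_n}=o(W_n).
$$
Completing the square gives $\omega_n(\Delta d_n)^2+2f_nd_nd_{n-1}\ge(2f_n-f_n^2/\omega_n)d_n^2$. With \eqref{increments}, we obtain
\begin{align}\label{Qlower}
2Q_j(d)\ge\sum_{n=1}^N\Big(J_n\big(bd_n^2-2e_j\kappa_jd_nY_n\big)+I_n\Big(\frac\alpha Pd_n^2+\frac2\Phi d_nY_n\Big)+o(W_n)(d_n^2+Y_n^2)\Big).
\end{align}

\medskip\noindent
{\bf Step 4/4:} Consider the Riccati equation
\begin{align}\label{Riccati}
P(z)\psi'(z)=1+\delta_0+\alpha\psi(z)+\nu\psi(z)^2,\qquad \psi(0)=0.
\end{align}
For $\delta_0=0$, its solution is $z/(\nu-\alpha z)$, which is finite on $[-\pi_1,\pi_2]$. By continuous dependence and compactness, we can fix $\delta_0>0$ such that \eqref{Riccati} has a solution on $[-\pi_1,\pi_2]$ for all $r\in[r_-,r_+]$. Put $S:=(1+\alpha\psi)P/\Phi^2$. Because $\Phi'=z\Phi/P$, we have
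$$
S(0)=\frac\nu{r^2},\qquad S'=\frac{\alpha(\delta_0+\nu\psi^2)}{\Phi^2}.
$$

Let $S_n:=F_nS(z_n)$. By \eqref{small2}, we have $F_n-F_{n+1}=bJ_n+o(W_n)$. For $n<N$, Lemma \ref{lem_est}.2, \eqref{limits}, \eqref{small2}, and Step 2 give
$$
F_{n+1}\Delta z_{n+1}=-\frac{F_{n+1}}{\omega_{n+1}}I_{n+1}-F_{n+1}\Delta\pi_{1,n+1}=-\frac P\nu I_n+o(W_n).
$$
Recall that $\Delta z_{n+1}=O(\eps)$, that $F_{n+1}/F_n=1+o(1)$ in early rounds, and that $I_n=o(W_n)$ in late rounds. With \eqref{small1} and \eqref{increments}, it follows for all $n\le N$ that
\begin{gather*}
S_n-S_{n+1}=bS(0)J_n+\frac{PS'}\nu I_n+o(W_n),\\
S_{n+1}\Delta g_{n+1}=\frac{1+\alpha\psi}\Phi I_n+o(W_n),\qquad S_{n+1}(\Delta g_{n+1})^2=o(W_n).
\end{gather*}
Since $Y_1=S_{N+1}=0$, we have $\sum_{n=1}^N(S_nY_n^2-S_{n+1}Y_{n+1}^2)=0$. We add this sum to \eqref{Qlower} and use \eqref{Y} to get
\begin{align*}
2Q_j(d)\ge\sum_{n=1}^N\bigg(&J_n\,b\Big\{\Big(d_n-\frac{e_j\kappa_j}bY_n\Big)^2+\Big(\frac\nu{r^2}-\frac{\kappa_j^2}{b^2}\Big)Y_n^2\Big\}\\
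&+I_n\frac\alpha P\Big\{\Big(d_n-\frac{\psi P}\Phi Y_n\Big)^2+\frac{\delta_0P^2}{\nu\Phi^2}Y_n^2\Big\}+o(W_n)(d_n^2+Y_n^2)\bigg).
\end{align*}
By \eqref{conditions} and compactness, the factors multiplying $J_n$ and $I_n$ both lie between $c(d_n^2+Y_n^2)$ and $C(d_n^2+Y_n^2)$. By \eqref{small2}, we may replace $I_n$ by $|I_n|$. Hence $Q_j(d)\ge c\sum_nW_nd_n^2$ for large $K$.
\end{proof}

\subsection{Kalman filtering}

\begin{lemma}\label{lem_Kalman}
For the solution in Lemma \ref{lem_solves}, define
\begin{align}\label{coeffs}
\lambda_n:=\frac1{\omega_nu_n^2},\qquad \zeta_{j,n}:=\frac{\lambda_n(m_{j,n}-e_jg_nu_n)}{M_j},\qquad \beta_{j,n}:=u_n\mu_n\chi_{j,n}.
\end{align}
Then Definition \ref{def_eq}(i) and the representations \eqref{state} hold.
\end{lemma}

\begin{proof}
The total order of group $j$ is $\beta_{j,n}(\tv_j-M_j\hat t_{j,n-1})$. Hence $\hat y$ is independent of the variables $\tilde\xi_i$, and $\E[\ta_i|\sF_n]=\E[\tv_j|\sF_n]/M_j$ for $i\in G_j$.

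The claims hold at $n=0$. Assume that they hold at $n-1$. Then
$$
\tv_j-M_j\hat t_{j,n-1}=m_{j,n-1}X+e_jX^\perp,\qquad j=1,2,
$$
where $X:=\tv-\hat p_{n-1}$ and $X^\perp$ are independent of each other and of $\sF_{n-1}$, with variances $1/u_{n-1}$ and $R_{n-1}$. The definition of $\chi_{j,n}$ gives
\begin{align}\label{betasums}
\sum_j\beta_{j,n}m_{j,n-1}=u_n\mu_n,\qquad \sum_j\beta_{j,n}e_j=-\frac{u_n\mu_ng_n}{R_{n-1}}.
\end{align}
Thus $\Delta\hat y_n=u_n\mu_n(X-g_nX^\perp/R_{n-1})+\Delta w_n$. By \eqref{S1} and \eqref{S2},
$$
\V[\Delta\hat y_n]=\frac{u_n^3\omega_n\mu_n}{u_{n-1}},\qquad \cov(X,\Delta\hat y_n)=\frac{u_n\mu_n}{u_{n-1}},\qquad \cov(X^\perp,\Delta\hat y_n)=-u_n\mu_ng_n.
$$
The regression coefficient of $\tv$ on $\Delta\hat y_n$ is therefore $\lambda_n$. The regression coefficient of $\tv_j$ is $\lambda_n(m_{j,n-1}-e_jg_nu_{n-1})=M_j\zeta_{j,n}$. This proves Definition \ref{def_eq}(i) at $n$. Furthermore,
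\begin{gather*}
\V[\tv|\sF_n]=\frac{1-\lambda_nu_n\mu_n}{u_{n-1}}=\frac1{u_n},\qquad \cov(\tv_1,\tv|\sF_n)=\frac{m_{n-1}}{u_n}+\lambda_nu_n\mu_ng_n=\frac{m_n}{u_n},\\
\frac1{\V[\tv_1|\tv,\sF_n]}=\frac1{R_{n-1}}+\frac{u_n^2\mu_n^2g_n^2}{\sigma^2R_{n-1}^2}=\frac1{R_n}.
\end{gather*}
These are the representations \eqref{state} at $n$.
\end{proof}

\subsection{Remaining proof of Theorem \ref{thm_general}.1}

\begin{proof}
It remains to verify Definition \ref{def_eq}(ii) for the constants \eqref{coeffs}. Let insider $i\in G_j$ use any admissible strategy, while everybody else follows \eqref{rules}. Then
\begin{align}\label{deviation}
\Delta\theta_{i,n}-\Delta\hat\theta_{i,n}=\Delta y_n-\Delta\hat y_n+\sum_{k=1}^2M_k\beta_{k,n}(t_{k,n-1}-\hat t_{k,n-1})-\beta_{j,n}(t_{j,n-1}-\hat t_{j,n-1}).
\end{align}
By induction, \eqref{deviation} shows that $y_n-\hat y_n$ is square integrable and measurable with respect to $\sF_n^i:=\sigma(\ta_i,\hat y_1,...,\hat y_{n-1})$. The same is then true of
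$$
D_n:=p_n-\hat p_n\qquad\text{and}\qquad d_n:=u_nD_n.
$$

Let $U$ be as in \eqref{q}. Since $\Delta d_n=u_n\Delta D_n+D_{n-1}\Delta u_n$, we have
$$
\Delta(m_{k,n}D_n+e_kU_n)=(m_{k,n}-e_kg_nu_n)\Delta D_n.
$$
By \eqref{coeffs}, it follows that $M_k(t_{k,n}-\hat t_{k,n})=m_{k,n}D_n+e_kU_n$. We insert this and $\Delta y_n-\Delta\hat y_n=\omega_nu_n^2\Delta D_n$ into \eqref{deviation}. Using \eqref{betasums} and $1/M_j=\eps\kappa_j$, we get
\begin{align}\label{extra}
\Delta\theta_{i,n}-\Delta\hat\theta_{i,n}=u_nq_{j,n}(d).
\end{align}

Let $\mathbf 1^n\in\R^N$ be the indicator of $\{n,...,N\}$, so that $d=\sum_n\Delta d_n\mathbf 1^n$. By \eqref{extra}, the gain from the deviation is
\begin{align}\label{gain}
\sum_{n=1}^N(\tv-p_n)\Delta\theta_{i,n}-\sum_{n=1}^N(\tv-\hat p_n)\Delta\hat\theta_{i,n}=\sum_{n=1}^N\Lambda_n\Delta d_n-Q_j(d),
\end{align}
where
$$
\Lambda_n:=\sum_{l\ge n}\Big(u_l(\tv-\hat p_l)\,q_{j,l}(\mathbf 1^n)-\frac{\Delta\hat\theta_{i,l}}{u_l}\Big).
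$$
By Lemma \ref{lem_Kalman}, the centered Gaussian variable $\Lambda_n$ is uncorrelated with $\hat y_1,...,\hat y_{n-1}$. The same lemma gives
$$
\cov\big(u_l(\tv-\hat p_l),M_j\ta_i\big)=m_{j,l},\qquad \cov\Big(\frac{\Delta\hat\theta_{i,l}}{u_l},M_j\ta_i\Big)=\eps\kappa_j\mu_l\chi_{j,l}\Big(\frac{m_{j,l-1}^2}{u_{l-1}}+R_{l-1}+s_j\Big).
$$
From \eqref{q}, we have $q_{j,n}(\mathbf 1^n)=\omega_n$ and
$$
q_{j,l}(\mathbf 1^n)=g_n\ell_{j,l}-\eps\kappa_j\mu_l\chi_{j,l}\frac{m_{j,l-1}}{u_{l-1}},\qquad l>n.
$$
Therefore, by \eqref{S3},
$$
\cov(\Lambda_n,M_j\ta_i)=\omega_nm_{j,n}+g_nZ_{j,n}-\eps\sum_{l\ge n}\mu_lb^*_{j,l}=0.
$$
By joint normality, $\Lambda_n$ is independent of $\sF_n^i$. The conditional expectation of \eqref{gain} given $\ta_i$ is thus $-\E[Q_j(d)|\ta_i]$. By Lemma \ref{lem_soc}, it is nonpositive, and it vanishes almost surely only if $d=0$ almost surely. By \eqref{extra}, the orders $\Delta\hat\theta_{i,n}$ are the unique optimizer.
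\end{proof}

\section{Non-convergence proofs}\label{sec_nonconv}

\subsection{Variance and profit estimates}

\begin{proof}[Proof of Theorem \ref{thm_general}.2]
We use the equilibrium of Section \ref{sec_exist}. The claim about $\Gamma(r)$ is part of Lemma \ref{lem_solves}.

Let $\Theta_n:=\Pi_n/\Pi_1$ and fix $a\in(0,1)$. For the rounds with $\Theta_n\ge a$, Lemma \ref{lem_est}.1 gives $\Delta u_n=O(\eps)$ and $x_n=O(\eps^2)$. For these rounds we also have $\sum_{l<n}x_l\le\log(1/a)$, so $u_n=O(1/\eps)$. By \eqref{decay} and \eqref{limits}, $\gamma_l=b+O(1/u_l+\sqrt\eps)$. Hence, still for $\Theta_n\ge a$,
\begin{align}\label{logTheta}
-\log\Theta_n=\big(1+O(\eps^2)\big)\sum_{l<n}\eps\gamma_l\Delta u_l=\eps bu_n+o(1),\qquad \eps^2b\vartheta_n=(\log\Theta_n)^2+o(1).
\end{align}
Summing \eqref{Pi} over the first $n$ rounds gives
$$
\frac nN\,\frac{\eps b\sigma_w^2}{\Pi_1^2}=\sum_{l\le n}\eps^2b\vartheta_l\Theta_l(\Theta_l-\Theta_{l+1}).
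$$
By \eqref{logTheta}, the terms with $\Theta_l\ge a$ form, up to $o(1)$, a Riemann sum with mesh $O(\eps^2)$. The remaining terms contribute at most $Ca\eps^2\langle u^2\rangle_1\le Ca$. Since $a$ is arbitrary, we have, uniformly in $n$,
$$
\frac nN\,\frac{\eps b\sigma_w^2}{\Pi_1^2}=\int_{\Theta_n}^1y(\log y)^2dy+o(1)=\int_0^{-\log\Theta_n}x^2e^{-2x}dx+o(1).
$$
Because $\Delta u_N\ge c/\eps$, Lemma \ref{lem_est}.1 gives $\Theta_N=O(\eps)$. Taking $n=N$ and using $\int_0^\infty x^2e^{-2x}dx=\frac14$, we find
$$
\Pi_1=2\sigma_w\sqrt{\eps b}\,\big(1+o(1)\big).
$$
Taking $n=\lfloor tN\rfloor$, we then find $-\log\Theta_n=H(t)+o(1)$. By \eqref{logTheta}, $K\Sigma_n=1/(\eps u_n)=b/H(t)+o(1)$. By \eqref{decay},
$$
\V[\tv_1|\sF_n]=R_n+m_n^2/u_n=r+O(\eps).
$$
Finally, the expected profit of group $j$ is
$$
\sum_{n=1}^N\beta_{j,n}\cov(\tv_j,\tv-\hat p_n)=\sum_{n=1}^N\mu_n\chi_{j,n}m_{j,n}=\Pi_1\big(\pi_j+O(\sqrt\eps)\big),
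$$
where we used \eqref{avg}, \eqref{Fpi}, and \eqref{decay}.
\end{proof}

\subsection{A market with three equilibria}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Let $a:=\delta/8$ and $\tau:=\sqrt{a^2+(1-a)^2}\in(\frac78,1)$. For $s\in(0,a/4)$ and an integer $L\ge2$, we consider the parameters
\begin{align}\label{example}
(L_1,\tau_1,s_1):=(1,\tau,s),\qquad (L_2,\tau_2,s_2):=\big(L^2,(L-1)\tau,L^3\big).
\end{align}
Thus group 1 is the smaller group and observes its component accurately, whereas the members of group 2 have very noisy signals. We have $m_0=1/L$ and $R_*=\tau(1-1/L)$. We choose first $s$, then $L$, and then $K$.

\medskip\noindent
{\bf Step 1/3:} Define
$$
\Gamma_s(r):=\sqrt{r^2+\frac{r(1-r-s)^2}{r+s}},\qquad r>0.
$$
As $s\downarrow0$, we have $\Gamma_s(s)^2\to\frac12<\tau^2$. For fixed $r>0$, we have $\Gamma_s(r)^2\to r^2+(1-r)^2$. The limit is strictly decreasing on $[0,\frac12]$, is symmetric about $\frac12$, and equals $\tau^2$ at $r=a$. We can therefore fix $s\in(0,a/4)$ such that
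\begin{align}\label{signs}
\Gamma_s(r)<\tau\ \text{ for }r\in\{s,2a,1-2a\},\qquad \Gamma_s(r)>\tau\ \text{ for }r\in\big\{\tfrac a3,\tfrac a2,1-\tfrac a2\big\}.
\end{align}

\medskip\noindent
{\bf Step 2/3:} For the parameters \eqref{example}, we have $b_1=r+s$ and $b_2=L+r/L^2$. As $L\to\infty$, uniformly for $r\in[s,1-\frac a2]$,
$$
L\pi_1\to r+s,\qquad L^2A_1\to r(r+s),\qquad L^2A_2\to0,\qquad L^2\max_j\Big(\frac{r\kappa_j}b\Big)^2\to r^2.
$$
Hence $L^2\alpha$ and $L^2\nu$ tend to $r(r+s)>r^2$, and $L(m_0-\pi_1)$ tends to $1-r-s\ge a/4$. Thus \eqref{conditions} holds on $[s,1-\frac a2]$ for large $L$. Rescaling the integration variable in \eqref{Gamma} by $L$ gives
$$
\Gamma(r)\to r\exp\Big(\int_0^{1-r-s}\frac{x}{x^2+r(r+s)}\,dx\Big)=\Gamma_s(r).
$$
Also, $R_*\to\tau$. By \eqref{signs}, we can fix $L\ge3$ such that the assumptions of Theorem \ref{thm_general} hold on each of the three disjoint intervals
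$$
\big[s,\tfrac a3\big],\qquad \big[\tfrac a2,2a\big],\qquad \big[1-2a,1-\tfrac a2\big].
$$

\medskip\noindent
{\bf Step 3/3:} For large $K$ and all $N\ge N_0:=K^4$, Theorem \ref{thm_general} gives one equilibrium for each interval. The three equilibria are distinct because their values of $R_N$ differ. We call the second one fast and the third one slow. All error terms below are uniform in $N\ge K^4$.

In the fast equilibrium, $\V[\tv_1|\sF_{\lfloor\delta N\rfloor}]\le2a+o(1)$, which is less than $\delta\tau$ for large $K$. In the slow equilibrium, $\V[\tv_1|\sF_N]\ge R_N\ge1-2a\ge(1-\delta)\tau$. This proves part 1.

The expected profit of group 1 is $2\sigma_w(r+s)(Kb)^{-1/2}(1+o(1))$, and $L\le b\le L+2$. The ratio of the fast profit to the slow profit is therefore at most
$$
\frac{2a+s}{1-2a}\sqrt{\frac{L+2}L}+o(1)\le4a+o(1),
$$
which is less than $\delta$ for large $K$. This proves part 2.

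Finally, $b(r)$ is affine in $r$ with slope at least one. Uniformly for $t\in[\delta,1-\delta]$, we get
$$
\inf_{N\ge N_0}K\Sigma^{\rm slow}_{\lfloor tN\rfloor}-\sup_{N\ge N_0}K\Sigma^{\rm fast}_{\lfloor tN\rfloor}\ge\frac{b(1-2a)-b(2a)}{H(t)}-o(1)\ge\frac1{2H(1-\delta)}
$$
for large $K$. We fix such a $K$. This fixes the covariance matrix, and part 3 holds with $c:=1/\big(2KH(1-\delta)\big)$.
\end{proof}

\end{document}
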